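# A SHORT CONVERGENCE PROOF FOR THE ROW BY ROW METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Wen, Goldfarb, Ma and Scheinberg for the row-by-row (RBR) method. The theorem concerns a differentiable convex function plus a fixed log-determinant barrier, minimized exactly over one row/column at a time subject to entrywise bounds. It states that every limit point of the iterates is a global minimizer. We subtract a linear function from the objective so that a given limit point becomes the minimizer, and then examine a single cycle. No estimate of the difference between consecutive iterates is needed, and the level sets are not assumed to be compact. The argument also shows that the whole sequence converges whenever it has a limit point, and that the rows may be taken in any order in which each occurs infinitely often.

**Key words.** semidefinite programming, row by row method, block coordinate descent, logarithmic barrier, free-steering relaxation

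**AMS subject classifications.** 90C22, 90C25, 65K05

## 1. Introduction.

In this paper we give a simpler proof of the main convergence result, Theorem 3.4 of [13], for the row-by-row (RBR) method for semidefinite programming. The method optimizes one row/column of a positive definite matrix while the other entries are held fixed. The theorem applies to a differentiable convex objective with a log-determinant barrier and entrywise bounds, and asserts that all limit points are optimal.

The proof in [13] adapts Proposition 2.7.1 of Bertsekas [1]. Most of its work goes into showing that consecutive inner iterates have the same limit. Their difference is normalized, nested subsequences are extracted, and a segment is found on which a strictly convex function is constant. The optimality of one row is then passed to the limit, and the argument is repeated for each remaining row. Theorem 2(a) of Razaviyayn, Hong and Luo [9] follows the same plan. When a level set is assumed to be compact, one can instead make all inner iterates converge along a subsequence and identify their limits by uniqueness; see Tseng [12] and [9, Theorem 2(b)]. A third approach bounds the length of each step by the decrease in the objective, as is done under strong convexity in [5]. Differences between successive row updates are also estimated in the analysis of the graphical lasso in [6].

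Our proof does without this comparison of consecutive iterates, and without the induction over rows. Call an entry of the limit point *improvable* if changing it alone, within its bounds, lowers the objective. We *tilt* the objective by a linear function of the improvable entries so that the limit point becomes the unique minimizer. Until the method reaches a row with an improvable entry, it cannot increase the tilted objective, so it stays near the limit point. At that row it would push the objective below its limiting value. Hence no entry is improvable, and the tilt is zero.

The closest earlier idea known to us comes from the theory of free-steering relaxation of Ostrowski [8], Schechter [11], and Ortega and Rheinboldt [7, section 14.6], which we cite from memory. There, for unconstrained problems, the iterates are followed until a coordinate is used in which a limit point is not stationary, and are controlled in the meantime by an expansion about that point. We claim no priority for this idea. Our contribution is the tilted form of it given below, which handles the bounds, the barrier and the overlap of the rows using only convexity and continuity. Related results are those of Grippo and Sciandrone [3] for pseudoconvex objectives and of Kiwiel [4] for dual coordinate ascent in free-steering order. None of the results mentioned so far is used in our proofs.

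**1.1. Preliminaries.** We write $S^n$ for the real symmetric matrices of order $n$, and $S^n_{++}$ for the open convex cone of positive definite ones. Gradients and the norm $\|\cdot\|$ refer to the inner product $\langle X,Y\rangle=\sum_{p,q}X_{p,q}Y_{p,q}$. For $X\in S^n$ and $s\in\mathbb R$, let $X[p,q;s]$ be the matrix obtained from $X$ by setting its entries $(p,q)$ and $(q,p)$ equal to $s$.

We use two elementary facts [2, section 3.1]. First, a differentiable convex function lies above each of its tangent planes. If the function is strictly convex, the inequality is strict away from the point of tangency. Second, $-\log\det X$ is strictly convex on $S^n_{++}$, since its second derivative in a direction $H\neq0$ is $\|X^{-1/2}HX^{-1/2}\|^2>0$.

Section 2 describes the problem and the method. Section 3 contains the proof, followed by two examples concerning the hypotheses. Section 4 treats general row orders.

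## 2. The RBR method for the barrier problem.

Fix $\sigma>0$ and symmetric bounds $L\le U$, whose entries may be infinite. Problem (3.13) of [13] is

$$
\begin{aligned}
\min_{X\in S^n}\quad &\psi(X):=f(X)-\sigma\log\det X\\
\text{s.t.}\quad &X\in\mathcal F:=\{X\in S^n_{++}\mid L\le X\le U\},
\end{aligned}
\tag{2.1}
$$

where the inequalities are entrywise and $\psi:=+\infty$ outside $S^n_{++}$.

ASSUMPTION 2.1. *The function $f$ is convex and differentiable on $S^n_{++}$.*

Differentiability is implicit in [13], whose proof uses $\nabla\psi$, and it cannot be dropped (see section 3.1). Under Assumption 2.1, $\psi$ is continuous and strictly convex on $S^n_{++}$.

For $Z\in\mathcal F$, let $\mathcal F_i(Z)$ consist of the matrices in $\mathcal F$ that agree with $Z$ outside row/column $i$. The method is given in Algorithm 1.

> **Algorithm 1:** The RBR method for problem (2.1)
>
> Choose $X^1\in\mathcal F$.
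>
> **for** $k=1,2,\dots$ **do**
>
> - Set $X^{k,0}:=X^k$.
> - For $i=1,\dots,n$, let $X^{k,i}$ minimize $\psi$ over $\mathcal F_i(X^{k,i-1})$.
> - Set $X^{k+1}:=X^{k,n}$.

Let $B$ be the fixed principal submatrix at step $i$, and let $\xi$ and $y$ be the diagonal and off-diagonal parts of column $i$. Since $\det X=(\xi-y^\top B^{-1}y)\det B$, this step is exactly subproblem (3.14) of [13]. As in [13], speaking of a sequence generated by the method presupposes that the subproblems have solutions. No step increases $\psi$, because $Z\in\mathcal F_i(Z)$.

## 3. Convergence of the RBR method.

We first record that a convex function with a unique minimizer takes nearly minimal values only near that minimizer.

LEMMA 3.1. *Let $V$ be continuous and convex on $S^n_{++}$, and let $\widetilde X$ be its unique minimizer over $\mathcal F$. For every $r>0$ there is an $m>V(\widetilde X)$ such that $\|Y-\widetilde X\|<r$ for all $Y\in\mathcal F$ with $V(Y)<m$.*

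*Proof.* Decrease $r$ so that the closed ball of radius $r$ about $\widetilde X$ lies in $S^n_{++}$. The points of $\mathcal F$ on its boundary form a compact set. Let $m>V(\widetilde X)$ be the minimum of $V$ on this set, or any number above $V(\widetilde X)$ if the set is empty. The convex set $\{Y\in\mathcal F\mid V(Y)<m\}$ contains the center of the ball and misses its boundary, so it lies in its interior. □

THEOREM 3.2. *Suppose that Assumption 2.1 holds, and let $\widetilde X$ be a limit point of a sequence $\{X^k\}$ generated by Algorithm 1. Then $\widetilde X$ is the unique global minimizer of (2.1), and $X^k\to\widetilde X$.*

*Proof. Step 1: the limit point is feasible.* We have $\sigma\log\det X^k\ge f(X^k)-\psi(X^1)$. Since $f$ lies above a tangent plane, the right-hand side is bounded below along a subsequence converging to $\widetilde X$. Hence $\det\widetilde X>0$, and so $\widetilde X\in\mathcal F$. By continuity and monotonicity,

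$$
\text{the values of }\psi\text{ at the iterates decrease to }\psi(\widetilde X).
\tag{3.1}
$$

*Step 2: the tilt.* Let $G:=\nabla\psi(\widetilde X)$, and define

$$
J:=\bigl\{(p,q)\ \big|\ \psi(\widetilde X[p,q;s])<\psi(\widetilde X)\text{ for some real }s\in[L_{p,q},U_{p,q}]\bigr\},
$$

$$
V(X):=\psi(X)-\sum_{(p,q)\in J}G_{p,q}X_{p,q}.
$$

The set $J$ is symmetric. If $(p,q)\notin J$, then $\widetilde X_{p,q}$ minimizes $s\mapsto\psi(\widetilde X[p,q;s])$ on $[L_{p,q},U_{p,q}]$. The derivative at that point is $G_{p,q}$ if $p=q$, and $2G_{p,q}$ otherwise. Hence $G_{p,q}(Y_{p,q}-\widetilde X_{p,q})\ge0$ for all $Y\in\mathcal F$. Since $V$ is strictly convex, every $Y\in\mathcal F$ other than $\widetilde X$ satisfies

$$
V(Y)-V(\widetilde X)>\langle\nabla V(\widetilde X),Y-\widetilde X\rangle=\sum_{(p,q)\notin J}G_{p,q}(Y_{p,q}-\widetilde X_{p,q})\ge0 .
$$

Thus $\widetilde X$ is the unique minimizer of $V$ over $\mathcal F$.

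*Step 3: the tilt is zero.* Suppose that $J\neq\emptyset$. Choose $(i,j)\in J$ with $i$ as small as possible, and take $s$ as in the definition of $J$. By continuity, there is an $r>0$ such that

$$
\psi(X[i,j;s])<\psi(\widetilde X)\quad\text{whenever }\|X-\widetilde X\|<r.
\tag{3.2}
$$

Take $m$ from Lemma 3.1. Since $\widetilde X$ is a limit point, there is a $k$ with $V(X^k)<m$.

The first $i-1$ steps of cycle $k$ change no entry in $J$ and do not increase $\psi$, so they do not increase $V$. Hence $Z:=X^{k,i-1}$ satisfies $V(Z)<m$, and therefore $\|Z-\widetilde X\|<r$. By (3.2), $\psi(Z[i,j;s])$ is finite, so $Z[i,j;s]\in\mathcal F_i(Z)$, and

$$
\psi(X^{k,i})\le\psi(Z[i,j;s])<\psi(\widetilde X).
$$

This contradicts (3.1).

Therefore $J=\emptyset$ and $V=\psi$, so $\widetilde X$ is the unique minimizer of (2.1) by Step 2. Finally, (3.1) and Lemma 3.1 give $X^k\to\widetilde X$. □

REMARK 3.3. *For convex $f$, the proof needs differentiability only at $\widetilde X$. A finite convex function on $S^n_{++}$ is continuous and has a subgradient at every point [10, Theorems 10.1 and 23.4], and a subgradient can replace the tangent plane in Step 1.*

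REMARK 3.4. *If $\mathcal F$ is bounded, then a limit point exists, so the iterates converge to the minimizer. This covers the barrier problem for the maxcut relaxation, where $X_{i,i}=1$ for all $i$.*

**3.1. The role of the hypotheses.** The following two examples are not needed for the proof. In both, $n=2$, $\sigma=1$, and there are no bounds.

To see that differentiability is needed, let $f(X)=\max\{X_{1,1},X_{2,2}\}$ and $X^1=I$. Each subproblem minimizes $\max\{\xi,1\}-\log(\xi-y^2)$, whose solution is $\xi=1$, $y=0$. The method therefore stays at $I$, although $\psi(2I)=2-\log4<1=\psi(I)$.

The proof in [13] refers to a compact level set when showing that $\widetilde X$ is positive definite. Compactness does not follow from Assumption 2.1 and solvability of the subproblems. Let $f(X)=X_{1,1}+X_{2,2}-4X_{1,2}$. If the fixed diagonal entry is $b>0$, the subproblem has the solution $y=2b$, $\xi=1+4b$. However, with $e=(1,1)^\top$,

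$$
\psi(I+tee^\top)=2-2t-\log(1+2t)\to-\infty\quad\text{as }t\to\infty,
$$

so every level set is unbounded. Here the iterates have no limit point. Step 1 above uses only the existence of a limit point.

## 4. The RBR method with a general row order.

The cyclic order served only to locate the next row that contains an entry of $J$. The same proof therefore applies when the gaps between visits to a row are unbounded.

THEOREM 4.1. *Suppose that Assumption 2.1 holds, and that each of $1,\dots,n$ occurs infinitely often in the sequence $i_1,i_2,\dots$. Let $Z^1\in\mathcal F$, and let $Z^{t+1}$ minimize $\psi$ over $\mathcal F_{i_t}(Z^t)$ for each $t\geq1$. If $\{Z^t\}$ has a limit point $\widetilde X$, then $\widetilde X$ is the unique global minimizer of (2.1), and $Z^t\to\widetilde X$.*

*Proof.* Steps 1 and 2 use only that the iterates are feasible and that their objective values do not increase, so they apply to $\{Z^t\}$. Suppose that $J\ne\emptyset$. Since $J$ is finite, a single $r>0$ satisfies (3.2) for all $(i,j)\in J$, each with its own $s$. Take $m$ from Lemma 3.1, and choose $t$ with $V(Z^t)<m$.

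Let $u\ge t$ be the first index such that row $i_u$ contains an entry of $J$. The steps from $Z^t$ to $Z^u$ change no entry in $J$, so $V(Z^u)<m$ and $\|Z^u-\widetilde X\|<r$. Then (3.2) gives $\psi(Z^{u+1})<\psi(\widetilde X)$, which contradicts (3.1). Hence $V=\psi$, and the conclusions follow from Step 2, (3.1) and Lemma 3.1 as before. □

## 5. Conclusion.

We have proved Theorem 3.4 of [13] by tilting the objective at a limit point and following one cycle of the method. The argument uses strict convexity, the separability of the bounds, and one gradient. Under the same hypotheses it shows that the iterates converge as soon as they have a limit point, for any row order that visits each row infinitely often. It concerns exact row minimization with a fixed barrier parameter, and it does not give a rate of convergence.

## REFERENCES

[1] D. P. Bertsekas, *Nonlinear Programming*, second ed., Athena Scientific, Belmont, MA, 1999.

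[2] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, Cambridge, 2004.

[3] L. Grippo and M. Sciandrone, *On the convergence of the block nonlinear Gauss-Seidel method under convex constraints*, Oper. Res. Lett., 26 (2000), pp. 127–136.

[4] K. C. Kiwiel, *Free-steering relaxation methods for problems with strictly convex costs and linear constraints*, Math. Oper. Res., 22 (1997), pp. 326–349.

[5] X. Li, T. Zhao, R. Arora, H. Liu, and M. Hong, *On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization*, arXiv:1607.02793, 2016.

[6] R. Mazumder and D. K. Agarwal, *A flexible, scalable and efficient algorithmic framework for primal graphical lasso*, arXiv:1110.5508, 2011.

[7] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[8] A. M. Ostrowski, *On the linear iteration procedures for symmetric matrices*, Rend. Mat. Appl., 14 (1954), pp. 140–163.

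[9] M. Razaviyayn, M. Hong, and Z.-Q. Luo, *A unified convergence analysis of block successive minimization methods for nonsmooth optimization*, SIAM J. Optim., 23 (2013), pp. 1126–1153; arXiv:1209.2385.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[11] S. Schechter, *Iteration methods for nonlinear problems*, Trans. Amer. Math. Soc., 104 (1962), pp. 179–189.

[12] P. Tseng, *Convergence of a block coordinate descent method for nondifferentiable minimization*, J. Optim. Theory Appl., 109 (2001), pp. 475–494.

[13] Z. Wen, D. Goldfarb, S. Ma, and K. Scheinberg, *Row by row methods for semidefinite programming*, tech. rep., Department of IEOR, Columbia University, 2009.
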